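\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nul}{\nearrow}
\newcommand{\Int}{\operatorname{int}}

\begin{document}

\title[Hilbert's Fifth Problem for Causal Spaces]{Hilbert's Fifth Problem for Homogeneous Causal Spaces with a Non-Branching Light Ray}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study connected locally compact spaces whose only structure is a causal order: a locally closed partial order, realized by curves, with arbitrarily small diamond neighborhoods. No smooth structure, group law, chronometer or measure is given. Suppose that the automorphisms of the order act transitively and that the space contains at least one non-branching light ray. We prove that either the space is locally the Minkowski plane, or its automorphism group is locally compact. In the second case the space is an inverse limit of homogeneous manifolds ordered by invariant, possibly nonholonomic, cone fields. If it is also finite-dimensional or locally contractible, it is itself such a manifold and its automorphism group is a Lie group. As an application, we show that, apart from locally two-dimensional spaces, the only spaces of this class whose automorphisms are transitive on lightlike pairs of events are the Minkowski, de Sitter and universal anti-de Sitter spaces. The proofs use an order-theoretic analysis of degenerating automorphisms, the Effros theorem, and the structure theory of locally compact groups.
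\end{abstract}

\maketitle

\section{Introduction}

In metric geometry, homogeneity produces smoothness. V.\,N.~Berestovskii \cite{Ber88, Ber89} proved that a locally compact homogeneous space with an intrinsic metric is an inverse limit of homogeneous sub-Finsler manifolds, and that it is such a manifold if its dimension is finite. The argument has three parts. The isometry group is locally compact, because isometries are equicontinuous. The solution of Hilbert's fifth problem \cite{MZ} then supplies Lie groups. Finally, an invariant intrinsic metric on a homogeneous space of a Lie group is recovered from its infinitesimal data.

The last part has Lorentzian counterparts. R.\,G.~Beden \cite{Beden}, following earlier work of Berestovskii and V.\,M.~Gichev \cite{BG}, showed that a left-invariant intrinsic chronometer on a Lie group is sub-Lorentzian. Invariant orders on homogeneous manifolds were related to cone fields by J.\,D.~Lawson \cite{Lawson} and by J.~Hilgert and K.\,H.~Hofmann \cite{HH}. In relativity, however, one expects even the chronometer to be secondary. By the theorems of A.\,D.~Alexandrov \cite{Alex} and E.\,C.~Zeeman \cite{Zeeman}, and their curved versions \cite{HKM, Malament}, the causal order of a strongly causal spacetime of dimension at least three determines its smooth and conformal structures. These theorems presuppose that a smooth structure exists. Deriving it from properties of the order is an old aim of axiomatic relativity; see \cite{KP, Guts, BS}.

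It is therefore natural to ask whether a homogeneous causal order on a locally compact space must be smooth. Here the \emph{first} part of Berestovskii's argument breaks down. Order automorphisms preserve neither a distance nor a volume, and those of the Minkowski plane include two copies of the group of all increasing homeomorphisms of the line. There is even a homogeneous causal order on $\R^4$ that admits no transitive Lie group of automorphisms (Remark~\ref{rem:counter}). Some hypothesis is thus unavoidable.

We show that one non-branching light ray is enough. Its non-branching property is a version, for a single arbitrarily short ray, of the regularity that E.\,H.~Kronheimer and R.~Penrose \cite{KP} require of all rays. Theorem~\ref{thm:main} states that a homogeneous causal space with such a ray is locally the Minkowski plane or has a locally compact automorphism group. In the second case it gives the causal analog of Berestovskii's structure theorem. Theorem~\ref{thm:three} states that such a space, if it is not locally the Minkowski plane and all its lightlike pairs of distinct points are equivalent, is the Minkowski, de Sitter or universal anti-de Sitter space. Finite dimension is part of that conclusion. Characterizations of these spaces by symmetry, such as those of J.~Tits \cite{Tits} and I.\,E.~Segal \cite{Segal}, start from a smooth manifold with a cone field.

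The new ingredient is the proof of local compactness (Lemmas \ref{lem:k}--\ref{lem:global}). The passage from a Lie group action to a cone field (Lemma~\ref{lem:cone}) is known in substance \cite{Lawson, BG, Beden} and is included for completeness.

\vspace{1ex}
\noindent\textbf{Geometric idea of the proof.}
The graphs of a family of automorphisms always converge to a closed relation, which may blow points up and collapse intervals. Its fibers have least and greatest elements. Passing through the relation backwards and then forwards, we obtain a monotone retraction $k \le \mathrm{id}$ that records the collapse. If $k$ moves points only slightly near a non-branching ray, then each collapsed pair must lie on every nearby translate of the ray through its lower point. Three such translates give a contradiction, unless the ray is an open piece of a light cone, as happens in dimension two. This yields compactness near one point. Convergence then spreads along light rays, and a Baire category argument shows that the region of convergence has no boundary.

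\section{Transformation Groups (Theorems of Effros, Yamabe, Montgomery--Zippin and Szenthe)}

We collect the classical results on which the main theorem depends.

\begin{theorem}[\cite{Effros}]\label{thm:effros}
If a Polish group $G$ acts continuously and transitively on a Polish space $X$, then each orbit map $g \mapsto gx$ is open.
\end{theorem}

\begin{theorem}[{\cite[\S\S4.6, 6.3]{MZ}, \cite[Theorem B]{HK}}]\label{thm:h5}
Let a second countable locally compact group $G$ act continuously, faithfully and transitively on a connected, locally connected, locally compact metrizable space $X$.
\begin{enumerate}
\item Some open subgroup $G' \subset G$ has compact normal subgroups $K_1 \supset K_2 \supset \dots$ with trivial intersection such that all $G'/K_j$ are Lie groups.
\item If $X$ has finite covering dimension or is locally contractible, then $G$ is a Lie group.
\end{enumerate}
\end{theorem}

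Here \emph{locally contractible} means that each neighborhood $W$ of a point contains a neighborhood of that point which is contractible in $W$. We also use two standard facts. A Polish group is complete in its two-sided uniformity. A closed partial order on a compact metrizable space admits a continuous strictly increasing real function \cite{Levin}; we call it a \emph{time function}.

\section{Basic Definitions}

Let $X$ be a connected, locally compact, separable metrizable space with more than one point, and let $d$ be any metric inducing its topology. For a partial order $\le$ on $X$, put
\[
J^+(x) = \{y : x \le y\}, \qquad J^-(x) = \{y : y \le x\}, \qquad J(p,q) = J^+(p) \cap J^-(q).
\]
A \emph{causal curve} is a continuous nondecreasing map of an interval into $X$. We call $(X, \le)$ a \emph{causal space} if it has the following properties.

\begin{enumerate}
\item \textbf{Local closedness:} each point has a neighborhood $U$ such that the relation $\le$ is closed in $U \times U$.
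\item \textbf{Compatibility with the topology:} for each point $x$ and each neighborhood $U$ of $x$ there are $p, q$ with $x \in \Int J(p,q)$ and $J(p,q) \subset U$.
\item \textbf{Intrinsic nature of the order:} if $x \le y$, then a causal curve joins $x$ to $y$.
\end{enumerate}

These properties hold for the order $\{\tau \ge 0\}$ of any chronometer $\tau$ satisfying the axioms of \cite{Beden}. An \emph{isomorphism} is a homeomorphism that preserves the order in both directions. We write $G$ for the group of all automorphisms of $X$, and call $X$ \emph{homogeneous} if $G$ is transitive. We say that $X$ is \emph{locally the Minkowski plane} if each point has a neighborhood isomorphic to an open subset of $\R^2$ with the coordinatewise order.

Write $x \ll y$ if $(x,y)$ lies in the interior of the relation $\le$ in $X \times X$. Define $I^\pm(x)$ and $I(p,q)$ from $\ll$ in the same way as $J^\pm(x)$ and $J(p,q)$. Write
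\[
x \nul y \quad \text{if } x \le y \text{ and } x \not\ll y .
\]
Two points are \emph{lightlike related} if $x \nul y$ or $y \nul x$. An open set $\Omega$ is \emph{normal} if $\overline\Omega$ is compact, the order is closed on $\overline\Omega$, and $J(x,y) \subset \Omega$ for all $x, y \in \Omega$. The relation $\nul$ is then closed on $\overline\Omega$ as well.

\begin{lemma}\label{lem:basic}
Let $X$ be a homogeneous causal space.
\begin{enumerate}
\item The group $G$ is Polish in the topology of locally uniform convergence of maps and their inverses, and its orbit maps are open.
\item We have $I^\pm(x) = \Int J^\pm(x)$ and $x \not\ll x$. Each of $x \ll y \le z$ and $x \le y \ll z$ implies $x \ll z$.
\item Each neighborhood of $x$ contains points $p \ll x \ll q$. Normal sets form a base, and $X$ is locally connected.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The homeomorphism group of $X$ is Polish in this topology. By property 1, a limit of automorphisms takes causal curves to causal curves, so by property 3 it preserves the order. The same applies to its inverse. Hence $G$ is a closed subgroup, and Theorem~\ref{thm:effros} applies.

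2. Let $y \in \Int J^+(x)$. Then $x \le g^{-1}y'$, that is, $gx \le y'$, for $g$ near $e$ and $y'$ near $y$. The points $gx$ fill a neighborhood of $x$, so $x \ll y$. If $x \ll y \le z$, then $x \le gy \le gz$ for $g$ near $e$, so $z \in \Int J^+(x)$. The dual statements follow by reversing the order. If $x \ll x$, then antisymmetry makes $x$ an isolated point, which is impossible.

3. The points $p, q$ of property 2 lie in $U$ and satisfy $p \ll x \ll q$. By part 2, the set $I(p,q)$ is normal when $U$ is small. The sets $J(p,q)$ are path connected, so every point has arbitrarily small connected neighborhoods.
\end{proof}

We shall use the following consequence without comment:
\[
x \le x' \le y' \le y \ \text{ and } \ x \nul y \quad \Longrightarrow \quad x' \nul y'.
\]

\begin{definition}
A \emph{light ray} is an injective causal curve $\ell : [-1,1] \to X$ with $\ell(-1) \nul \ell(1)$. We identify it with its image. It is \emph{non-branching} if every point that is lightlike related to two distinct points of $\ell$ belongs to
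\[
\ell \cup J^-(\ell(-1)) \cup J^+(\ell(1)).
\]
\end{definition}

Thus a light ray that shares two points with $\ell$ can leave $\ell$ only through its ends. Subarcs and $G$-translates of a non-branching ray are non-branching.

\begin{definition}
An \emph{invariant cone field} on a homogeneous manifold of a Lie group is an invariant family of closed pointed convex cones $C_x$ in the tangent spaces whose linear spans form a bracket generating distribution. It \emph{generates} the order if $x \le y$ holds exactly when $x$ is joined to $y$ by a Lipschitz curve with velocity in the cones almost everywhere.
\end{definition}

\begin{remark}\label{rem:examples}
Short null geodesics of a strongly causal Lorentzian manifold are non-branching. For other examples, let $(Y, \rho)$ be a homogeneous proper geodesic space, and order $\R \times Y$ by $(s,y) \le (s',y')$ if $s' - s \ge \rho(y,y')$. This is a homogeneous causal space, and its light rays are the graphs of shortest arcs. It has non-branching rays when $Y$ is the sub-Riemannian Heisenberg group, so nonholonomic cone fields occur. It also has one when $Y$ is the $\ell^2$-product of the circles $\R/2^{-j}\mathbb Z$, $j \ge 1$: take a short arc of the first circle. So infinite-dimensional spaces occur too.
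\end{remark}

\begin{remark}\label{rem:counter}
The cell $X = \{u_1 < u_2 < u_3 < u_4\} \subset \R^4$ with the coordinatewise order is a causal space, homogeneous under the diagonal action of $\operatorname{Homeo}_+(\R)$. Its totally ordered diamonds are the coordinate segments. Hence an automorphism has the form $u \mapsto (\varphi_i(u_{\pi(i)}))_i$, where $\pi$ is a permutation and $\varphi_i \in \operatorname{Homeo}_+(\R)$. Projecting $X$ to the coordinate planes shows that $\pi = \mathrm{id}$ and that all $\varphi_i$ coincide. A Lie group acting faithfully and transitively on $\R$ has dimension at most three. Therefore no Lie group of automorphisms is transitive on $X$, and the hypothesis on a ray cannot simply be omitted below.
\end{remark}

\section{Main Theorem}

\begin{theorem}\label{thm:main}
Let $X$ be a homogeneous causal space that contains a non-branching light ray and is not locally the Minkowski plane. Then the following statements hold.
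\begin{enumerate}
\item The automorphism group $G$ is locally compact.
\item If $X$ is finite-dimensional or locally contractible, then $G$ is a Lie group, $X = G/H$ is an analytic manifold, and the order is generated by a $G$-invariant cone field.
\item In general, $X$ is the inverse limit of quotients $X_j = X/K_j$, where the $K_j$ are compact normal subgroups of an open transitive subgroup $G' \subset G$. With the quotient order, each $X_j$ is a causal space and a homogeneous manifold of the Lie group $G'/K_j$, and its order is generated by an invariant cone field. Each point of $X$ has a neighborhood in which $x \le y$ holds if and only if it holds in all $X_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
After shortening the given ray $\ell$, we may assume that it lies in a normal set $\Omega$. Put $o = \ell(0)$. On the open set
\[
O_\ell = \big(\Omega \cap I^+(\ell(-1))\big) \setminus J^+(\ell(1)),
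\]
which is disjoint from $\ell$, define the nondecreasing function
\begin{equation}\label{eq:radar}
v(z) = \max\{t : \ell(t) \le z\}.
\end{equation}
Then $\ell(v(z)) \nul z$, and non-branching gives $\ell(t) \ll z$ for $t < v(z)$. Hence $v$ is lower semicontinuous. It is upper semicontinuous because the order is closed on $\Omega$.

Call a non-branching ray \emph{good} if it lies in a normal set and, for all its interior points $x < w$, there are points $w'$ off the ray arbitrarily close to $w$ with $x \nul w'$, and points $x'$ off the ray arbitrarily close to $x$ with $x' \nul w$. Subarcs and translates of good rays are good.

\begin{lemma}\label{lem:plane}
If $\ell$ is not good, then $X$ is locally the Minkowski plane.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:plane}]
Reversing the order if necessary, we find interior points $x < w$ of $\ell$ and a normal neighborhood $W \subset \Omega$ of $w$, disjoint from $J^-(x) \cup J^+(\ell(1))$, such that $\{z \in W : x \nul z\} = \ell \cap W$. Say that $z \in W$ is \emph{above} $\ell$ if $x \ll z$, and \emph{below} $\ell$ if $x \not\le z$. We use the same words for translates of $\ell$.

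1. Let $z \notin \ell$ be close to a point $m_0 \in \ell \cap W$. Then there is $m \in \ell$ close to $m_0$ with $m \le z$ if $z$ is above $\ell$, and $z \le m$ if $z$ is below. Indeed, take $p \ll m_0 \ll q$ close to $m_0$ and a causal curve from $p$ through $z$ to $q$. Let $m$ be its first point in $J^+(x)$.

2. Fix a subarc $\ell_0 \subset W$ with ends $a < w < b$, and let $g$ be close to $e$. If $ga$ is not above $\ell$ and $gb$ is not below, step 1 gives $ga \le m_1 < m_2 \le gb$ with $m_1, m_2 \in \ell$. Non-branching then gives $g\ell_0 \subset \ell$. Hence $g\ell_0$ lies entirely above, on, or below $\ell$.

For $h, h'$ near $e$, write $h \preceq h'$ if $h'\ell_0$ is on or above $h\ell$. By step 1, this is equivalent to $ha \le h'b$. If $h'\ell_0$ is below $h\ell$, step 1 gives $h'a \le hb$, so the relation $\preceq$ is total. If $h'\ell_0$ is above $h\ell$, then $h'a \not\le hb$, so $h\ell_0$ is below $h'\ell$.

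3. Let $\mathcal V$ be the nonempty open set of those $h$ near $e$ for which $hw$ is above $\ell$. For $z$ above $\ell$ and close to $w$, the point $\ell(v(z))$ is close to $w$ by step 1. For $h \in \mathcal V$, the function $v$ is strictly increasing on $h\ell$ near $w$. Otherwise a point of $\ell_0$ would be lightlike related to two points of $h\ell$ and would lie on $h\ell$, whereas $\ell_0$ is below $h\ell$. For $h, h' \in \mathcal V$ and points $z \in h\ell$, $z' \in h'\ell$ near $w$, we claim that
\begin{equation}\label{eq:plane}
z \le z' \iff h \preceq h' \text{ and } v(z) \le v(z').
\end{equation}
The direct implication is clear. Conversely, a causal curve from $\ell(v(z'))$ to $z'$ meets $h\ell$ at a point $z''$. We have $v(z'') = v(z') \ge v(z)$, so $z \le z'' \le z'$.

4. Fix $h_0 \in \mathcal V$, put $z_0 = h_0w$, and let $\theta$ be a time function on $\overline\Omega$. For $h$ near $h_0$, let $\pi(h)$ be the point of $h\ell$ near $z_0$ at which $v = v(z_0)$. It depends continuously on $h$. By \eqref{eq:plane} and totality, $h \preceq h'$ is equivalent to $\theta(\pi(h)) \le \theta(\pi(h'))$. Thus $u(hw) = \theta(\pi(h))$ is a well-defined continuous function near $z_0$, constant along the rays $h\ell$, and $(u,v)$ is an order embedding of a compact neighborhood of $z_0$ into $\R^2$.

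If $p \ll z_0 \ll q$ are close to $z_0$, then $u(p) < u(z_0) < u(q)$, and $u$ takes all intermediate values on a causal curve from $p$ to $q$. On the ray through each point of this curve, $v$ takes all values in a fixed interval around $v(z_0)$. So the image contains a neighborhood of $(u,v)(z_0)$. Homogeneity completes the proof.
\end{proof}

From now on $\ell$ is good. We next describe limits of automorphisms.

By a \emph{family} we mean elements $g_i \in G$, $i \in I$, together with an ultrafilter on $I$. Limits over $i$ and the words ``almost all'' refer to this ultrafilter. The family \emph{converges at $x$ to $y$} if for each neighborhood $W$ of $y$ there is a neighborhood $U$ of $x$ with $g_iU \subset W$ for almost all $i$. This notion is compatible with composition. Convergence at all points of an open set is locally uniform there, and the limit map is continuous.

The \emph{limit relation} $R \subset X \times X$ consists of the pairs $(x,y)$ such that, for all neighborhoods $U \ni x$ and $W \ni y$, we have $g_iU \cap W \ne \varnothing$ for almost all $i$. It is closed, and $R^{-1}$ is the limit relation of $(g_i^{-1})$. For $(x,y), (x',y') \in R \cap (\Omega \times \Omega)$, closedness of the order gives
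\begin{equation}\label{eq:mono}
x \ll x' \Rightarrow y \le y', \qquad y \ll y' \Rightarrow x \le x'.
\end{equation}
Let $D$ be the open set of points of $\Omega$ having a neighborhood that almost all $g_i$ map into one compact subset of $\Omega$. Define $D'$ in the same way for $(g_i^{-1})$. For $x \in D$, the fiber $R(x)$ is a nonempty compact subset of $\Omega$. If it is a single point, then by compactness the family converges at $x$.

\begin{lemma}\label{lem:k}
For $x \in D$, the set $R(x)$ has a least element $\alpha x$. For $y \in D'$, the set $R^{-1}(y)$ has a greatest element $\beta y$. On its domain $\{y \in D' : \beta y \in D\}$, the map $k = \alpha\beta$ has the following properties.
\begin{enumerate}
\item It is nondecreasing, $kw \le w$, and $k(kw) = kw$ whenever the left side is defined.
\item If $kz \ll kw$, then $z \le w$.
\item If $x \in D$ and $k$ is the identity near $\alpha x$, then the family converges at $x$.
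\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:k}]
Take $x_n \ll x$ with $x_n \to x$, and $y_n \in R(x_n)$. Every cluster point of $(y_n)$ belongs to $R(x)$ and, by \eqref{eq:mono}, precedes all points of $R(x)$. So $\alpha x$ exists and $y_n \to \alpha x$. If $x \le x'$, then $x_n \ll x'$ and $y_n \le \alpha x'$, so $\alpha$ is nondecreasing. If $\alpha x'' \ll \alpha x$, then $\alpha x'' \ll y_n$ for large $n$, and so $x'' \le x_n$. Thus
\begin{equation}\label{eq:reflect}
\alpha x'' \ll \alpha x \ \Longrightarrow\ x'' \ll x.
\end{equation}
Dually, $\beta$ exists and is nondecreasing. Since $w \in R(\beta w)$, we have $kw \le w$. If $y = \alpha x$ is in the domain of $k$, then $x \le \beta y$, whence $y \le ky$ and $ky = y$. This proves part 1.

Suppose that $\alpha x \ll kw$. Then $x \ll \beta w$ by \eqref{eq:reflect}, and \eqref{eq:mono} gives $R(x) \subset J^-(w)$. With $x = \beta z$, this is part 2. In part 3, let $w \gg \alpha x$ tend to $\alpha x$. We get $R(x) \subset J^-(\alpha x)$, that is, $R(x) = \{\alpha x\}$.
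\end{proof}

The next lemma is the core of the proof. It matters that $\varepsilon$ does not depend on the neighborhood $T$, which may be arbitrarily thin.

\begin{lemma}\label{lem:rigid}
For each good ray $\ell$ in a normal set $\Omega$ there is $\varepsilon > 0$ with the following property. For each open set $T$ with $\ell \subset T \subset \Omega$ there is a neighborhood $U \subset T$ of $o = \ell(0)$ such that, if the map $k$ of some family is defined on $T$ and $d(kw,w) < \varepsilon$ on $T$, then
\[
z \in U, \ kz \in U \quad \Longrightarrow \quad kz = z.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Let $5\varepsilon$ be the smaller of the numbers $d(o, \ell(\frac13))$ and $d(\ell(\frac23), \ell[-1,\frac13])$. Choose a neighborhood $V$ of $e$ and a normal neighborhood $U \subset T \cap Vo$ of $o$, contained in the $\varepsilon$-ball about $o$, so that for all $h \in V$ and all $t$
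\[
h\ell \subset T, \qquad d(h\ell(t), \ell(t)) < \varepsilon, \qquad U \cap \big(J^-(h\ell(-1)) \cup J^+(h\ell(\tfrac13))\big) = \varnothing .
\]
Call the rays $h\ell$, $h \in V$, \emph{admissible}. Each point of $U$ lies on an admissible ray. A point of $U$ that is lightlike related to two distinct points of an admissible ray lies on that ray.

1. \emph{If $z$ and $y = kz$ belong to $U$, then every admissible ray $L$ through $y$ contains $z$.}

Suppose that $z \notin L$, and put $w = L(\frac13)$. We have $z \not\le L(\frac23)$, since otherwise $z$ would be lightlike related to both $y$ and $L(\frac23)$. Next, $y = ky \le kw \le w$, so $kw \in L$. Also $kw \ne y$ by the choice of $\varepsilon$. Since $L$ is good, there is $w' \in T \setminus L$ within distance $\varepsilon$ of $L(\frac23)$ such that
\[
w \nul w', \qquad z \not\le w', \qquad L(1) \not\le w'.
\]
Then $y < kw \le kw' \le w'$, and part 2 of Lemma~\ref{lem:k} gives $y \nul kw'$. So $kw'$ is lightlike related to the two points $y$ and $kw$ of $L$, and hence $kw' \in L$. Since $d(kw', \ell(\frac23)) < 3\varepsilon$, this point comes after $w$ on $L$. Thus $w < kw' \le w'$, and $w'$ is lightlike related to two points of $L$. This contradicts non-branching.

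2. Now suppose that $y = kz < z$ with $y, z \in U$. Let $L$ be an admissible ray through $y$. It contains $z$ by step 1. Choose $w_1 \in U \setminus L$ near $z$ with $y \nul w_1$, and put $u_1 = kw_1 \in J(y,w_1) \subset U$. Step 1, applied to $w_1$, shows that $u_1 \notin L$. Since $y \nul u_1$, it follows that $z \not\le u_1$.

Let $L_1$ be an admissible ray through $u_1$. It does not contain $y$. Otherwise it would contain $z$ by step 1, and $u_1$, being lightlike related to $y$ and $z$, would lie on $L$. Take $m \in L_1 \cap U$ with $m > u_1$, so close to $u_1$ that $z \not\le m$. Since $y \notin L_1$ and $y \nul u_1$, we have $y \ll m$. As $L_1$ is good, there is $w_2 \in U \setminus L_1$ near $m$ with
\[
u_1 \nul w_2, \qquad y \ll w_2, \qquad z \not\le w_2 .
\]
Put $u_2 = kw_2 \in J(u_1,w_2) \subset U$. Part 2 of Lemma~\ref{lem:k} gives $y \nul u_2$, so $u_2 \ne w_2$. Step 1 gives $u_2 \ne u_1$, because $w_2 \notin L_1$.

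Finally, let $L_2$ be an admissible ray through $u_2$. It contains $w_2$ by step 1. It then contains $u_1$, which is lightlike related to $u_2$ and $w_2$. It then contains $y$, which is lightlike related to $u_1$ and $u_2$. This contradicts $y \ll w_2$.
\end{proof}

Apply Lemma~\ref{lem:rigid} with a set $T$ whose closure lies in $\Omega$. Let $V_0$ be a symmetric neighborhood of $e$ whose elements move the points of $\overline\Omega$ by less than $\delta$. If $\delta$ is small, then for every family in $V_0$ the map $k$ is defined on $T$ and moves points by at most $2\delta$. Hence $k$ is the identity on a fixed neighborhood of $o$. By part 3 of Lemma~\ref{lem:k}, there is an open neighborhood $U_0$ of $o$ on which every family in $V_0$ converges. Decrease $\delta$ so that $U_0$ contains the closed $\delta$-ball about $o$.

Fix a family $(g_i)$ in $V_0$, with ultrafilter $\omega$. Consider the new family
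\[
\gamma = (\gamma_{ij}), \qquad \gamma_{ij} = g_i^{-1}g_j ,
\]
with the ultrafilter $\omega \otimes \omega$, which consists of the sets $S$ with $\{i : \{j : (i,j) \in S\} \in \omega\} \in \omega$. We usually omit the indices. Let $F$ be the set of points $z$ at which both $\gamma$ and $\gamma^{-1}$ converge to $z$, and put
\[
A = \Int F .
\]
The limits of $(g_i)$ and $(g_i^{-1})$ on $U_0$ compose to the identity near $o$, so $o \in A$. Our goal is to prove that $A = X$. Since normal sets form a base, we have the following criterion.

\smallskip
\noindent $(*)$ \emph{If for each neighborhood $W$ of $z$ there are $p \ll z \ll q$ such that the four points $\gamma^{\pm1}p$, $\gamma^{\pm1}q$ lie in $W$ for almost all indices, then $z \in F$.}

\begin{lemma}\label{lem:saturate}
If one interior point of a good ray $L$ belongs to $A$, then all its interior points do.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:saturate}]
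Let $L(s) \in A$. By symmetry, it suffices to treat $w = L(t)$ with $-1 < s < t < 1$. Let $K$ be a compact neighborhood of $L$ inside a normal set. Choose $s' \in (s,t)$ with $L(s') \in A$. Choose $x' \in (A \cap K) \setminus L$ near $L(s)$ with $x' \nul w$ and $x' \not\le L(-1)$. By non-branching, $w$ is the only point of $L$ lightlike related to $x'$. In particular, $x' \ll L(1)$.

Let $z_\gamma$ be the first point of the arc $\gamma L[s',t]$ on $\partial K$, or $z_\gamma = \gamma w$ if there is no such point. Put $z = \lim z_\gamma \in K$. We have $\gamma L(s) \nul z_\gamma$, $\gamma L(s') \nul z_\gamma$ and $\gamma x' \not\ll z_\gamma$. In the limit,
\[
L(s) \nul z, \qquad L(s') \nul z, \qquad x' \not\ll z .
\]
The last relation excludes $z \ge L(1)$, so $z \in L$. Hence $z \notin \partial K$, and $z_\gamma = \gamma w$ for almost all indices. Therefore $x' \nul z$, and so $z = w$. We have shown that $\lim \gamma w = w$.

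The same argument applies to $\gamma^{-1}$, and to the rays $hL$ with $h$ near $e$. Thus $\lim \gamma^{\pm1}w' = w'$ for all $w'$ in a neighborhood of $w$. By $(*)$, $w \in A$.
\end{proof}

For $|t| < 1$, the map $\pi_t : G \to X$, $h \mapsto h\ell(t)$, is continuous and open. By Lemma~\ref{lem:saturate}, the set $\pi_t^{-1}(A)$ does not depend on $t$. Hence neither does its boundary
\begin{equation}\label{eq:P}
P = \pi_t^{-1}(\partial A).
\end{equation}
In particular, each point of $\partial A$ is an interior point of a good ray whose interior lies in $\partial A$.

\begin{lemma}\label{lem:meager}
The set $\partial A \setminus F$ is meager in $\partial A$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:meager}]
1. Let $E^+$ be the set of $z \in \partial A$ that have a normal neighborhood $\Omega_1$ containing a point $y > z$ with
\begin{equation}\label{eq:lens}
A \cap \Omega_1 \cap I^-(y) \subset J^-(z), \qquad A \cap \Omega_1 \cap I^+(z) \subset J^+(y).
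\end{equation}
Define $E^-$ dually. We show that $\partial A \setminus F \subset E^+ \cup E^-$.

Let $z \in \partial A \setminus F$, and let $\Omega_1$ be a normal neighborhood of $z$. Take an open neighborhood $W$ of $z$, with $\overline W \subset \Omega_1$, for which the hypothesis of $(*)$ fails. After replacing $\gamma$ by $\gamma^{-1}$ and reversing the order if necessary, we find $q_n \gg z$ with $q_n \to z$ such that, for each $n$, $\gamma q_n \notin W$ for almost all indices. Choose $a_n \in A \cap W$ with $a_n \ll q_n$ and $a_n \to z$. For almost all indices, a causal curve from $\gamma a_n$ to $\gamma q_n$ meets $\partial W$ at a point $y_{n,\gamma}$. Put $y_n = \lim_\gamma y_{n,\gamma}$. Passing to a subsequence, let $y_n \to y \in \partial W$. Since $a_n \le y_n$, we have $z < y$.

Let $a \in A \cap \Omega_1$. If $a \ll y$, then for large $n$ and almost all indices $\gamma a \ll y_{n,\gamma} \le \gamma q_n$. Hence $a \le q_n$, and so $a \le z$. If $z \ll a$, then $q_n \le a$ for large $n$. Hence $y_{n,\gamma} \le \gamma a$, and so $y \le a$. This proves \eqref{eq:lens}.

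2. By symmetry, it remains to show that $E^+$ is meager. For $B$ in a countable base of $X$, the set
\[
\Sigma_B = \{z \in \partial A \cap B : A \cap B \cap I^+(z) = \varnothing\}
\]
is closed in $\partial A \cap B$. Let $z \in E^+$. Choose $B \subset \Omega_1$ containing $z$ and disjoint from $J^+(y)$. Then $z \in \Sigma_B$ by \eqref{eq:lens}. It suffices to prove that $z$ is not an interior point of $\Sigma_B$ relative to $\partial A$, since the non-interior points of $\Sigma_B$ form a nowhere dense set.

Suppose instead that $\partial A \cap W \subset \Sigma_B$ for a normal neighborhood $W \subset B$ of $z$. We claim that
\begin{equation}\label{eq:past}
I^-(z') \cap W \subset A \qquad \text{for all } z' \in \partial A \cap W .
\end{equation}
Indeed, given $b \ll z'$ in $W$, choose $a, a' \in A \cap W$ with $b \ll a \ll a'$. A causal curve from $b$ to $a$ lies in $W \cap I^-(a')$. It therefore misses $\partial A$, and $b \in A$.

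Let $L$ be a good ray whose interior contains $z$ and lies in $\partial A$. Let $z' > z$ be an interior point of $L$ in $W$. Each point is a limit of points of its chronological past, so \eqref{eq:lens} and \eqref{eq:past} give
\begin{equation}\label{eq:meet}
W \cap J^-(z') \cap J^-(y) \subset J^-(z).
\end{equation}
In particular, no such $z'$ precedes $y$, so $y \notin L \cup J^+(L(1))$. Take an interior point $x < z$ of $L$ in $W$. Non-branching gives $x \ll y$. As $L$ is good, there is $x' \in W \setminus L$ near $x$ with $x' \nul z'$, $x' \ll y$ and $x' \not\le L(-1)$. By \eqref{eq:meet}, $x' \le z$. So $x'$ is lightlike related to both $z$ and $z'$, which contradicts non-branching.
\end{proof}

\begin{lemma}\label{lem:global}
We have $A = X$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:global}]
Otherwise $\partial A \ne \varnothing$, since $X$ is connected. The set $P$ in \eqref{eq:P} is then a nonempty Polish space, and the maps $\pi_t : P \to \partial A$ are continuous and open. Preimages of meager sets under such maps are meager. By Lemma~\ref{lem:meager} and Baire's theorem, there is $h \in P$ with $h\ell(t) \in F$ for all rational $t \in (-1,1)$. The same then holds for every $t \in (-1,1)$: in $(*)$, take $p \ll h\ell(t_1)$ and $q \gg h\ell(t_2)$ close to these two points, where $t_1 < t < t_2$ are rational and close to $t$.

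Thus the good ray $L = h\ell[-\frac12,\frac12]$, with center $z = ho \in \partial A$, lies in $F$. Form the map $k$ of the family $\gamma$ in the normal set $h\Omega$. For each $x \in L$, the definition of $F$ shows that $\alpha$, $\beta$ and $k$ are defined near $x$ and have limit $x$ at $x$. Hence $L$ has a neighborhood $T$ on which $k$ moves points by less than the number $\varepsilon$ that Lemma~\ref{lem:rigid} assigns to $L$. That lemma shows that $k$ is the identity near $z$. By part 3 of Lemma~\ref{lem:k}, $\gamma$ converges near $z$ to a continuous map $\varphi$ with $\varphi(z) = z$. In the same way, $\gamma^{-1}$ converges near $z$, necessarily to a local inverse of $\varphi$.

Now use the identity $\gamma_{il} = \gamma_{ij}\gamma_{jl}$. The projections of $\omega \otimes \omega \otimes \omega$ to the pairs $(i,j)$, $(j,l)$ and $(i,l)$ all equal $\omega \otimes \omega$. Therefore $\varphi = \varphi \circ \varphi$ near $z$. Since $\varphi$ is injective near $z$, it is the identity there. So $z \in A$, a contradiction.
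\end{proof}

By Lemma~\ref{lem:global}, $g_i^{-1}g_j \to e$ in $G$. Hence, for each neighborhood $V$ of $e$, there is $i$ such that $g_j \in g_iV$ for almost all $j$. The same holds for the family $(g_i^{-1})$. So $(g_i)$ is Cauchy in the two-sided uniformity, and it converges in $G$. Thus every ultrafilter on $V_0$ converges in $G$, and $\overline{V_0}$ is compact. This proves statement 1.

For the other two statements we need the infinitesimal description of the order.

\begin{lemma}\label{lem:cone}
If a Lie group $\Gamma$ acts transitively by automorphisms on a causal space $Y = \Gamma/H$, then the order is generated by an invariant cone field. Its cone $C$ at the base point $o$ is the contingent cone of $J^+(o)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
Let $\mathfrak m$ be a complement to the Lie algebra of $H$. We use the chart $x \mapsto \exp(x)o$ for small $x \in \mathfrak m$, and write $s_x = \exp x$. By definition, $C$ consists of the limits $\xi = \lim \xi_j$ with $\exp(t_j\xi_j)o \ge o$ and $t_j \downarrow 0$. It is closed and $H$-invariant, so it defines an invariant family $C_x$.

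The set $\{g : go \ge o\}$ is a semigroup. Taking the $\lfloor t/t_j \rfloor$-th powers of $\exp(t_j\xi_j)$ and using local closedness, we get $\exp(t\xi)o \ge o$ for $\xi \in C$ and small $t > 0$, and hence for all $t > 0$. For $\xi, \eta \in C$, the curve $\exp(t\xi)\exp(t\eta)o$ lies in $J^+(o)$, so $C$ is convex. Antisymmetry shows that $C$ is pointed.

Choose a linear functional $\lambda$ that is positive on $C \setminus \{0\}$. There is $c > 0$ with $\lambda(z) \ge 2c|z|$ for all $z \ge o$ near $o$. The maps $s_x$ are $C^1$-close to the identity for small $x$, so $\lambda(y - x) \ge c|y - x|$ for all $x \le y$ near $o$. Thus a causal curve near $o$, parametrized by $\lambda$, is Lipschitz. Its velocity lies in the cones wherever it exists. By homogeneity and property 3, any $x \le y$ are joined by a Lipschitz curve tangent to the cones.

Conversely, let $x(t)$ be such a curve in a small neighborhood of $o$. Then $\dot x = ds_x\,\xi(t)$ with a bounded measurable control $\xi(t) \in C$. For a partition $(t_i)$ with step $\Delta$, put
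\[
x_0 = x(t_0), \qquad x_{i+1} = s_{x_i}\exp(\xi_i)\,o, \qquad \xi_i = \int_{t_i}^{t_{i+1}} \xi(t)\,dt \in C .
\]
Then $x_i \le x_{i+1}$ and $x_{i+1} = x_i + ds_{x_i}\xi_i + O(\Delta^2)$. The points $x(t_i)$ satisfy the same recursion up to $O(\Delta^2)$, so Gronwall's inequality gives $x_i - x(t_i) = O(\Delta)$. By local closedness, the curve is causal.

Finally, the distribution generated by the spans of the cones and their brackets is invariant, so it has constant rank and is integrable. One leaf contains $J^+(o)$, which has interior points. Hence this distribution is the whole tangent bundle.
\end{proof}

Statement 2 follows from statement 1, part 2 of Theorem~\ref{thm:h5} and Lemma~\ref{lem:cone}.

For statement 3, take $G'$ and $K_j$ from Theorem~\ref{thm:h5}. The orbits of $G'$ are open, so $G'$ is transitive. After discarding finitely many $j$, we have $K_1W \subset \Omega$ for an open neighborhood $W$ of $o$. Let $K = K_j$, let $\pi : X \to X/K$ be the projection, and put $\pi x \le \pi y$ if $x \le \kappa y$ for some $\kappa \in K$.

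If $o \le \kappa o$, then $\kappa o \le \kappa^n o$ for all $n \ge 1$. These powers accumulate at $e$, so $\kappa o = o$. Since $K$ is normal in $G'$, no $K$-orbit contains two distinct comparable points. Hence we have defined a partial order on $X/K$.

Property 3 is clear. Property 1 holds on $\pi(W)$, because $K$ is compact and the order is closed on $\Omega$. For property 2, let $p_n \ll o \ll q_n$ tend to $o$. The diamond $J(\pi p_n, \pi q_n)$ contains the open set $\pi I(p_n,q_n)$. Each of its points lifts to a point $z_n \in \Omega$ with $p_n \le z_n \le \kappa_nq_n$ and $\kappa_n \in K$. A cluster point $z$ of $(z_n)$ satisfies $o \le z \le \kappa o$ for some $\kappa \in K$, so $z = o$. Thus these diamonds shrink to $\pi o$.

So $X/K$ is a causal space, and Lemma~\ref{lem:cone} applies to it. Since the compact groups $K_j$ decrease to $\{e\}$, we have $X = \varprojlim X/K_j$. If $x, y \in W$ and $x \le \kappa_jy$ with $\kappa_j \in K_j$ for all $j$, then $x \le y$ by closedness. The theorem is proved.
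\end{proof}

\section{Characterization Theorem}

By the \emph{universal anti-de Sitter space} we mean the universal cover of the anti-de Sitter quadric. All spacetimes carry their causal orders.

\begin{theorem}\label{thm:three}
Let $X$ be a homogeneous causal space that contains a non-branching light ray and is not locally the Minkowski plane. Then $G$ is transitive on the set
\[
N = \{(x,y) : x \nul y,\ x \ne y\}
\]
if and only if $X$ is isomorphic to the Minkowski, de Sitter or universal anti-de Sitter space of some dimension $n \ge 3$.
\end{theorem}

\begin{proof}
In each of the three spaces, a pair in $N$ has the form $(x, \exp_x \xi)$ with $\xi$ a future null vector. The time-oriented isometries are transitive on such vectors, which proves the ``if'' part.

Conversely, let $G$ be transitive on $N$. Then each pair $(x,y) \in N$ consists of interior points of a non-branching ray. In particular, $J(x,y)$ is an arc, and the pair can be \emph{prolonged}: there are $y' > y$ arbitrarily close to $y$ with $x \nul y'$.

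\textit{Step 1 (The space is a manifold).} Let $\Omega$ be any normal set, $\ell \subset \Omega$ a non-branching ray, and $\theta$ a time function on $\overline\Omega$. The open set $O_\ell$ is nonempty, and the function $v$ of \eqref{eq:radar} is continuous on it. For $z \in O_\ell$ and $r \in [0,1]$, let $z_r$ be the unique point of the arc $J(\ell(v(z)), z)$ with
\[
\theta(z_r) = r\,\theta(z) + (1-r)\,\theta\big(\ell(v(z))\big).
\]
Uniqueness and compactness show that $z_r$ is continuous in $(z,r)$. This homotopy moves $O_\ell$ into the arc $\ell$, so $O_\ell$ is contractible in $\Omega$. If $\Omega$ is a small neighborhood of a point $o$, then $ho \in O_\ell$ for some $h$ close to $e$, and $h^{-1}O_\ell$ is a neighborhood of $o$ contractible in $h^{-1}\Omega$. So $X$ is locally contractible. By Theorem~\ref{thm:main}, $X = G/H$ is a manifold of some dimension $n$, ordered by an invariant cone field. Let $C$ be its cone at $o$.

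\textit{Step 2 (The cone is Lorentzian).} The stabilizer $H$ is transitive on $\Sigma = \{y : (o,y) \in N\}$. This set is locally compact near $o$, and hence everywhere, so the orbit maps $H \to \Sigma$ are open. Fix $w_0 \in \Sigma$ and a small open neighborhood $W$ of $o$. The compact set $\Sigma \cap \partial W$ is contained in $Qw_0$ for some compact $Q \subset H$. Given $z \in \Sigma \cap W$, maximize a time function on $\{z' \in \overline W : z \le z',\ o \nul z'\}$. Since pairs can be prolonged, the maximum is attained on $\partial W$. Therefore
\[
\Sigma \cap W \subset Q \cdot J(o,w_0).
\]
By the proof of Lemma~\ref{lem:cone}, a light ray has a nonzero velocity at some interior point. By transitivity on $N$, the arc $J(o,w_0)$ has a tangent direction $\xi_0$ at $o$. Hence every nonzero vector of the contingent cone of $\Sigma$ at $o$ is a positive multiple of a vector of $Q\xi_0$.

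This contingent cone contains the boundary $\partial C$ of $C$ in $T_oX$. Indeed, let $0 \ne \xi \in \partial C$, and let $\xi' \notin C$ be close to $\xi$. In the chart of Lemma~\ref{lem:cone}, for small $t > 0$ we have $t\xi \in J^+(o)$ and $t\xi' \notin J^+(o)$, so the segment between these points meets $\Sigma$. Thus $H$ is transitive on the half-lines of $\partial C$.

If $C$ had empty interior, all its half-lines would be extreme. Then $C$ would be a single half-line, and the bracket condition would give $n = 1$. But $N$ is empty for $n = 1$. So $\Int C \ne \varnothing$ and $n \ge 2$. For $n = 2$, null coordinates show that $X$ is locally the Minkowski plane. Hence $n \ge 3$.

The projectivization of $\partial C$ is a compact homogeneous convex hypersurface. So it is smooth, and its second fundamental form is definite at one point and hence at all points. If its projective automorphism group is noncompact, then it is an ellipsoid by Benz\'ecri's theorem \cite{Benzecri, Socie}. If that group is compact, it preserves an inner product on $T_oX$ and an interior half-line of $C$, and transitivity makes $C$ a circular cone. In both cases $X$ is a strongly causal spacetime with a $G$-invariant conformal Lorentzian structure, and $\le$ is its causal order.

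\textit{Step 3 (Null geodesics are affine lines).} Let $c$ be an inextendible null geodesic. For fixed $s$, the set of $t > s$ with $c(s) \nul c(t)$ is a nonempty initial interval, closed among the parameters $t > s$. It is also open, because pairs can be prolonged and a causal curve with lightlike related ends is an unbroken null geodesic. So all increasing pairs of points of $c$ belong to $N$. Each such pair determines $c$, so the stabilizer of $c$ is transitive on them.

For $n \ge 3$, null geodesics carry conformally invariant projective parameters \cite{Markowitz}. The developing map $c \to \mathbb{RP}^1$ separates nearby points, and therefore all pairs of points. Its image is an interval. If this interval had two distinct ends, the stabilizer could not fix one point of $c$ and move another. So $c$ is an affine line.

Consequently, each future null vector $\xi \in T_oX$ determines a canonically parametrized null geodesic $c_\xi : \R \to X$ with $\dot c_\xi(0) = \xi$. The map $\xi \mapsto c_\xi(1)$ is an $H$-equivariant bijection onto $\Sigma$. Hence the linear isotropy group $H_1 \subset \R_+ \times O^+(1,n-1)$ is transitive on the future null vectors. These form a connected manifold, so the identity component $H_1^0$ is transitive as well.

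\textit{Step 4 (An invariant connection).} The values at $o$ of the torsion-free connections preserving the conformal structure form an affine space $\mathcal W$ over $T_o^*X$, on which $H$ acts affinely. Changing the connection by a covector $\Upsilon$ changes the acceleration of $c_\xi$ at $o$ by $2\Upsilon(\xi)\xi$. An element of $H$ with trivial differential fixes every $c_\xi$ pointwise, so it acts trivially on $\mathcal W$. Thus $H_1$ acts on $\mathcal W$.

Suppose first that $H_1^0$ is irreducible. A connected irreducible Lie subgroup of $SO_0(1,n-1)$ is the whole group \cite{DO}. Taking commutators, we get $H_1^0 \supset SO_0(1,n-1)$. This group is semisimple and fixes no nonzero covector, so it has exactly one fixed point in $\mathcal W$.

Suppose next that $H_1^0$ preserves a proper nonzero subspace. Neither this subspace nor its orthogonal complement contains a null vector, so one of them is a timelike line. Thus $H_1^0$ lies in $\R_+ \times SO(n-1)$, and by transitivity it does not lie in $SO(n-1)$. Its Lie algebra is reductive, with derived algebra in $\mathfrak{so}(n-1)$. Hence the center of $H_1^0$ contains a \emph{contraction}, by which we mean an element whose eigenvalues all have the same modulus less than $1$. A contraction has exactly one fixed point in $\mathcal W$, and therefore so does $H_1^0$.

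In both cases a normal subgroup of $H_1$ has a unique fixed point. That point is fixed by $H$ and defines a $G$-invariant connection $\nabla$ on $X$.

\textit{Step 5 (The three models).} Suppose that $H_1$ contains a contraction. The curvature tensor of $\nabla$ at $o$ is invariant under it, and so vanishes. The map $\exp_o$ commutes with the contraction, so it is defined and injective on all of $T_oX$. By homogeneity, $\nabla$ is flat and complete. Therefore $\exp_o$ is an affine diffeomorphism onto $X$. The cones are parallel, so $X$ is the Minkowski space.

Suppose that $H_1$ contains no contraction. Then $H_1 \supset SO_0(1,n-1)$ by Step 4. Also $H_1 \subset O^+(1,n-1)$, because an element with scale factor $r \ne 1$ would put $r^{\pm2}\,\mathrm{id}$ into $H_1$. So $G$ preserves a Lorentzian metric and has the maximal dimension $n(n+1)/2$. The metric has constant curvature, and the Lie algebras of $G$ and $H$ are those of the corresponding model. Hence the universal cover of $X$ is the Minkowski, de Sitter or universal anti-de Sitter space.

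Deck transformations preserve the time orientation and all Killing fields. In the Minkowski space only the identity does so. In the de Sitter space the only other candidate is $x \mapsto -x$, which reverses time. In the universal anti-de Sitter space the candidates are the powers of a lift of $x \mapsto -x$. Each nontrivial power moves every point to a chronologically related point, and would create a closed timelike curve in $X$. So the covering is trivial.
\end{proof}

\begin{remark}
The universal anti-de Sitter space has noncompact diamonds, and the de Sitter space has pairs of points with no common upper bound. So, among the spaces of Theorem~\ref{thm:three} with $G$ transitive on $N$, the Minkowski spaces are exactly those whose order is directed and has compact diamonds.
\end{remark}

\section{Conclusion}

For a homogeneous causal space with one non-branching light ray, the local geometry of the Minkowski plane is the only obstruction to local compactness of the automorphism group. Outside that case, Berestovskii's structure theory holds with the metric replaced by the order alone. If, in addition, all lightlike pairs are equivalent, then the order forces finite dimension, a smooth structure, quadratic light cones and one of the three classical spacetimes.

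The hypothesis on a ray excludes some natural orders, such as those given by polyhedral cones in dimension at least three, and we make no claim about them. Remark~\ref{rem:counter} shows that without the hypothesis a transitive Lie group need not exist. We do not know whether every finite-dimensional homogeneous causal space is at least locally isomorphic to a homogeneous manifold with an invariant cone field.

\end{document}
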